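# NEAR-OPTIMAL BUDGETS FOR COST-AWARE ACTIVE LOCAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active learner can sometimes deduce an expensive label from cheaper ones. The existing guarantee for this task bounds the cost of disagreement search by the VC dimension $v$ times a cost-weighted disagreement coefficient. We determine the necessary budget on every realizable instance, up to $v$ and logarithmic factors. A linear program with value $\Lambda$ bounds the budget of every randomized policy from below. We round it to a deterministic policy of cost $O(v\Lambda\log^4(2\Lambda/c_{\min}))$, where $c_{\min}$ is the lowest price. The result implies the disagreement bound with no failure probability and no additive price term, and it can be exponentially smaller. Earlier general guarantees relative to the optimal policy lose the logarithm of the class size, whereas our factor depends on neither the class size nor the pool size. We also show that the factor $v$ and one logarithmic factor are each necessary.

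## 1 INTRODUCTION

Labels in active learning often come at very different prices. When the learner selects a costly point, the labels of cheaper points may already determine its response. Anonymous (2026) formalize this possibility as cost-aware active local learning (CALL).

Their main method, CALL-DIS, draws candidates from a fixed distribution and buys the labels on which surviving hypotheses disagree. Their main theorem (Theorem 3) gives a sufficient budget of $\widetilde O(v\theta+c_{\max})$. Here $v$ is the VC dimension, $\theta$ is a cost-weighted disagreement coefficient, and $c_{\max}$ is the highest candidate price. The theorem assumes that low error on the candidates forces the correct label at the selected point, and it allows the search to fail with probability $\delta$. They also prove a lower bound for arbitrary policies, but do not match it.

Two questions remain. What budget does a given class with given prices actually require? Can it be approached without a loss that grows with the number of hypotheses or candidates?

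We answer both through a priced version of the classical adversary program of Laplante & Magniez (2004). The program assigns fractional query weights to each hypothesis. It does not directly describe a policy, because the learner does not know whose weights to use. Our method, CALL-NET, builds one shared weight function in small steps. It buys enough labels to keep the survivors close under these weights, and a potential argument limits the number of steps.

The resulting budget is within $v$ times a polylogarithmic factor of the optimum for every class and all prices (Theorem 2). It requires no candidate distribution and no condition linking candidate error to the selected point. When that condition holds, we recover $\widetilde O(v\theta)$ with neither $c_{\max}$ nor $\delta$ (Corollary 3). On a class of VC dimension two, our budget is $\widetilde O(\log n)$, while CALL-DIS needs $\Omega(n)$ under every candidate distribution (Proposition 6). We also show that the lower bound of Anonymous (2026) is always tight up to the same factor (Theorem 5). Their separate result on Lipschitz regression is not studied here.

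## 2 RELATED WORK

**Disagreement and label complexity.** With unit prices, Hanneke (2016) sharpens the logarithmic factors in disagreement-based learning, and Kupavskii & Zhivotovskiy (2020) obtain related bounds for $\varepsilon$-nets. Our separation applies to disagreement search itself, so no sharper analysis of that search can close it. Splitting indices (Dasgupta, 2005) and extended teaching dimensions (Hanneke, 2007) give other bounds for VC classes. They measure the cost of attaining low error under an input distribution, which can far exceed the cost of determining one label.

**Function evaluation with unequal costs.** Halving and greedy methods approach the best deterministic policy within a factor $O(\log|\mathcal F|)$, where $\mathcal F$ is the hypothesis class (Hegedűs, 1995; Cicalese et al., 2014; Szyfelbein, 2026). Aaronson & Ben-David (2016, Theorem 4) compare deterministic and zero-error randomized query complexity, losing the logarithm of the size of the smaller label class. These are the closest general guarantees we know. Their losses can grow without bound while the VC dimension and the optimal cost stay fixed.

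**Adversary bounds and rounding.** With unit prices, our program is the minimax adversary bound of Laplante & Magniez (2004), in the form given by Ambainis et al. (2017, Lemma 7). Gavinsky et al. (2017) turn certain fractional certificates into algorithms at quadratic cost by using up their weight round by round. Our potential follows that idea and resembles the logarithmic potentials of online covering (Gupta et al., 2021). Rounding with $\varepsilon$-nets is standard for nonadaptive hitting set (Brönnimann & Goodrich, 1995; Even et al., 2005). Sampling once can fail when the points are chosen adaptively (Ben-Eliezer & Yogev, 2020), so we renew our nets on the dyadic schedule of Bentley & Saxe (1980). The new ingredient is Lemma 9, which makes the rounding adaptive at nearly linear cost.

## 3 METHODOLOGY

### 3.1 PRELIMINARIES

Fix a selected point $x$ with price $c(x)>0$ and a finite set $\mathcal C$ of uncached candidates with prices $c(z)\in[c_{\min},c_{\max}]$, where $c_{\min}>0$. Let $\mathcal F$ contain the binary hypotheses consistent with the cache, restricted to $\mathcal C\cup\{x\}$. Its VC dimension on $\mathcal C$ is at most $v\ge1$. Querying $z$ reveals $f^\star(z)$ for an unknown $f^\star\in\mathcal F$.

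Write $D(f,g)=\{z\in\mathcal C:f(z)\ne g(z)\}$ and $\mathrm{DIS}(V)=\bigcup_{f,g\in V}D(f,g)$. For weights $w:\mathcal C\to[0,\infty)$, put $w(A)=\sum_{z\in A}w(z)$ and $\langle c,w\rangle=\sum_zc(z)w(z)$. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change between occurrences.

A hypothesis *survives* if it matches all purchased labels. A policy *certifies* when all survivors agree at $x$. It has *cap* $b$ if it never spends more than $b$ on candidates, whichever hypothesis is true. If it does not certify, it can buy the label at $x$, paying at most $b+c(x)$ in total.

Some truths are easier than others, so we measure the budget needed for a set $G\subseteq\mathcal F$. Let $b_\delta(G)$ be the least cap with which a randomized policy certifies with probability at least $1-\delta$ under every $f^\star\in G$. Let $b_{\det}(G)$ be the least cap with which a deterministic policy certifies under every $f^\star\in G$. A minimum over an empty set is $+\infty$.

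To state the earlier guarantee, fix a candidate distribution $\mu$. Mass on cached points plays no role, so we allow $\mu(\mathcal C)\le1$. Let $B(f,s)=\{g\in\mathcal F:\mu(D(f,g))\le s\}$. For $\theta>0$ and $r\in(0,1/2]$, let $G(\theta,r)$ contain the hypotheses $f$ such that

$$
g(x)=f(x)\ \text{ for all }g\in B(f,r),\qquad
\sum_{z\in\mathrm{DIS}(B(f,s))}c(z)\mu(z)\le\theta s\ \text{ for all }s\in[r,1].\tag{1}
$$

With $K=\lceil\log_2(1/r)\rceil$, the sufficient budget of Anonymous (2026, Theorem 3 and Eq. (33)) is

$$
b_\delta(G(\theta,r))=O\!\left(v\theta K^2+\theta K\log\frac{2K}{\delta}+c_{\max}\Big(K+\log\frac2\delta\Big)\right).\tag{2}
$$

### 3.2 COST-AWARE ACTIVE LOCAL LEARNING BY ROUNDING

To certify on $G$, a policy must separate the pairs

$$
E_G=\{\{f,g\}:f\in G,\ g\in\mathcal F,\ f(x)\ne g(x)\}.
$$

Its runs under $f$ and $g$ coincide up to and including the first query in $D(f,g)$. That query is therefore made under both hypotheses. The following definition relaxes this requirement.

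**Definition 1.** *Let $E$ be a nonempty set of pairs of hypotheses. A $(t,M)$-scheme for $E$ assigns weights $p_f:\mathcal C\to[0,\infty)$ to every $f\in\mathcal F$, with $\langle c,p_f\rangle\le t$, $p_f(\mathcal C)\le M$, and*

$$
\sum_{z\in D(f,g)}\min\{p_f(z),p_g(z)\}\ge1\qquad\text{for all }\{f,g\}\in E.\tag{3}
$$

*We call $t$ its price. Let $\Lambda(G)$ be the least price of a scheme for $E_G$.*

This is a finite linear program. Eq. (3) forces $M\ge1$, and $M=t/c_{\min}$ is always valid.

Given a scheme, CALL-NET uses the parameters

$$
a(z)=1+\frac{Mc(z)}t,\qquad I=\lceil\log_2(16M)\rceil,\qquad R=128M(I+1),\qquad J=\lfloor\log_2R\rfloor+1 .
$$

The auxiliary price $a$ controls spending and total weight together, and $\langle a,p_f\rangle\le2M$. The method maintains shared weights $m$. It measures how much of $p_f$ they cover, at $I+1$ scales, by

$$
\Phi_f(m)=\sum_{z\in\mathcal C}a(z)\sum_{i=0}^I\min\{p_f(z),2^im(z)\}\ \in\ [0,\,2M(I+1)].\tag{4}
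$$

A *net* for weights $w$ is a set of candidates that meets every $D(f,g)$ with $w(D(f,g))\ge1$. Let $\ell(k)$ be the largest power of two dividing $k$. Ties below are broken by a fixed rule.

---
**Algorithm 1** CALL-NET

**Require:** A $(t,M)$-scheme for $E$
**Ensure:** A set of survivors $V$ containing no pair of $E$

1. Set $V=\mathcal F$, $m_0=0$, and $k=0$.
2. If $V$ contains no pair of $E$, return $V$. Otherwise increase $k$ by one.
3. Set $m_k=m_{k-1}+\Delta$. Choose $\Delta\ge0$ with $\langle a,\Delta\rangle=1/64$ to maximize the smallest increase of $\Phi_f+\Phi_g$ over the pairs of $E$ inside $V$.
4. Query a net of least $a$-price for $64J(m_k-m_{k-\ell(k)})$, reusing known labels.
5. Remove the contradicted hypotheses from $V$ and go to step 2.

---

If $E=E_G$ and $f^\star\in G$, every returned hypothesis agrees with $f^\star$ at $x$. Our main theorem compares the cost with that of any policy.

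**Theorem 2.** *Let $G\subseteq\mathcal F$ with $E_G\ne\varnothing$, and let $\delta\in[0,1)$. Then $b_\delta(G)\ge(1-\delta)\Lambda(G)$. Conversely, every $(t,M)$-scheme for $E_G$ gives*

$$
b_{\det}(G)\le C\,t\,\min\{v\log^4(2M),\ \log|\mathcal F|\}.\tag{5}
$$

*In particular, whenever $\Lambda=\Lambda(G)$ is finite,*

$$
(1-\delta)\Lambda\ \le\ b_\delta(G)\ \le\ b_{\det}(G)\ \le\ C\,v\,\Lambda\log^4\frac{2\Lambda}{c_{\min}}.\tag{6}
$$

**Remark.** Algorithm 1 attains the first term of the minimum. The second comes from the classical greedy argument and is included so that Eq. (5) also covers small classes. Section A gives the proof.

**Comparison with disagreement search.** The conditions in Eq. (1) supply one particular scheme.

**Corollary 3.** *Let $G=G(\theta,r)$ and $E_G\ne\varnothing$. Then $E_G$ has a $(2\theta\log(e/r),1/r)$-scheme, so $b_{\det}(G)=\widetilde O(v\theta)$. More precisely,*

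$$
b_{\det}(G)\le C\,v\,\min\Big\{\theta K^2,\ \Lambda(G)\log^4\frac{2\Lambda(G)}{c_{\min}}\Big\}.\tag{7}
$$

Up to a constant, this is never larger than the first term of Eq. (2), and the other terms disappear. There is no fallback on $G$. Any sufficient cap below $c(x)$ therefore saves cost on every run with $f^\star\in G$.

**Comparison with an arbitrary policy.** Increasing the budget geometrically gives a guarantee for each truth separately. The benchmark may be CALL-DIS with any distribution, or a policy that sometimes answers incorrectly.

**Corollary 4.** *Let $\pi$ be a randomized policy that may query $x$ and errs with probability at most $1/3$ under every $f\in\mathcal F$. Let $T_f$ be its expected total cost under $f$, and put $c_0=\min\{c_{\min},c(x)\}$. There is one deterministic policy that is always correct and, under each $f$, pays at most $Cv\,T_f\log^4(2+T_f/c_0)$.*

Section B proves both corollaries.

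### 3.3 ANALYSES ON THE LOWER BOUND OF QUERY COST

The rounding also applies to multiclass and scalar responses. In this subsection, $\mathcal F$ is any finite class with exact labels. The allowed queries form a set $\mathcal T$, equal to $\mathcal C$ or $\mathcal C\cup\{x\}$. Difference sets, schemes, and $c_{\min}$ are taken over $\mathcal T$. Let $E$ contain the pairs with $f(x)\ne g(x)$ for classification, or with $|f(x)-g(x)|>2\varepsilon$ for scalar accuracy $\varepsilon$.

The pair-separation bound $\mathsf{LB}$ of Anonymous (2026) is the supremum of $\sum_{\{f,g\}\in E}w_{fg}$ over $w\ge0$ and probability vectors $\nu$ on $\mathcal F$ satisfying

$$
\sum_{\substack{\{f,g\}\in E,\ f,g\in W\\ z\in D(f,g)}}w_{fg}\le c(z)\nu(W)\qquad(W\subseteq\mathcal F,\ z\in\mathcal T).\tag{8}
$$

Their Theorem 17 states that a policy failing with probability at most $\delta<1/2$ under every truth has worst-case expected cost at least $(1-2\delta)\mathsf{LB}$. We prove a converse.

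**Theorem 5.** *Let $E\ne\varnothing$, and let the family $\{D(f,g):f,g\in\mathcal F\}$ have VC dimension at most $d\ge1$. Then $\mathsf{LB}$ equals the least price of a scheme for $E$. If it is finite, a deterministic policy always meets the required accuracy at cost at most $Cd\,\mathsf{LB}\log^4(2\mathsf{LB}/c_{\min})$. For binary classes, one may take $d=O(v)$.*

Section C.1 contains the proof.

## 4 EXAMPLES

We use binary classes with unit candidate prices to examine the size of the improvement and the remaining loss. Sections C.2 and C.3 give the constructions.

### 4.1 AN EXPONENTIAL SAVING OVER DISAGREEMENT SEARCH

**Proposition 6.** *For every $n\ge4$, there is a class with $v=2$ and $\Lambda(\mathcal F)\le\lceil\log_2n\rceil+1$ on which CALL-DIS has the following limitation. For every candidate distribution and draw limit, some truth requires a cap of at least $(1-\delta)n$ to certify with probability $1-\delta$.*

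On this class, Theorem 2 gives the cap $O(\log n\,(\log\log n)^4)$ for all truths.

### 4.2 NECESSARY FACTORS IN THE BUDGET

**Proposition 7.** *(a) For every $k\ge3$ and prime $q\ge20000k$, there is a class with $v=k$ and $\Lambda(\mathcal F)\le q$ on which every policy that queries only candidates and errs with probability at most $1/3$ has worst-case expected cost $\Omega(kq)$.*

*(b) For arbitrarily large $t$, there is a class with $v=3$, $\Lambda(\mathcal F)\le t$, and $b_\delta(\mathcal F)=\Omega(t\log t)$ for all $\delta<1$.*

Thus the linear dependence on $v$ in Eq. (6) is necessary even if errors are allowed, and the exponent four cannot be reduced below one.

## 5 CONCLUSION

We showed that one linear program determines the budget for deducing a label from cheaper labels, up to the VC dimension and a polylogarithmic factor. The policy is deterministic, its guarantee contains the disagreement bound, and its loss is independent of the sizes of the class and the pool. The best logarithmic exponent remains open between one and four. The method assumes realizability and works with an explicit list of hypotheses. Noisy labels and efficient implementations for implicitly described classes are left for future work.

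## A PROOFS FOR THE BUDGET GUARANTEE

We first bound the price of one net. We then show that each round makes progress on every surviving pair, and combine the two facts.

The argument needs one property of $E$. Call $E$ *linked* if, for all $e,e'\in E$, some $f\in e$ and $g\in e'$ satisfy $\{f,g\}\in E$. Given a distribution $\omega$ on $E$, its *endpoint law* $\nu$ is obtained by drawing a pair from $\omega$ and choosing one of its members uniformly. If $E$ is linked, independent draws $f,g\sim\nu$ form a pair of $E$ with probability at least $1/4$.

For any function $h$ on $\mathcal C$, we have $D(f,g)\subseteq D(f,h)\cup D(g,h)$. Eq. (3) and the symmetry between $f$ and $g$ therefore give

$$
\frac14\le\mathbb E\sum_{z\in D(f,g)}\min\{p_f(z),p_g(z)\}\le2\,\mathbb E\sum_{z\in D(g,h)}\min\{p_f(z),p_g(z)\}.\tag{9}
$$

### A.1 THE PRICE OF A NET

We use the $\varepsilon$-net theorem in the following form (Haussler & Welzl, 1987; Blumer et al., 1989). Take a family of VC dimension at most $d\ge1$ on a finite probability space, and let $W\ge1$. With probability at least $3/4$, a sample of $\lceil CdW\log(2W)\rceil$ independent points meets every member of measure at least $1/W$.

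**Lemma 8.** *Suppose the sets $D(f,g)$ have VC dimension at most $d\ge1$. For any positive prices $a$ and weights $w$, there is a net for $w$ of price at most $Cd\langle a,w\rangle\log(2+w(\mathcal C))$.*

*Proof.* Put $W=w(\mathcal C)$. If $W<1$, the empty set is a net. Otherwise draw $n=\lceil CdW\log(2W)\rceil$ points from $w/W$. They form a net with probability at least $3/4$. By Markov's inequality, their total price is at most $2n\langle a,w\rangle/W$ with probability at least $1/2$. Some sample has both properties. □

For a binary class we may take $d=10v$. Indeed, Sauer's lemma gives at most $(10e)^v$ hypothesis patterns on $10v$ points. Hence there are at most $(10e)^{2v}<2^{10v}$ difference patterns.

### A.2 PROGRESS ON EVERY SURVIVING PAIR

**Lemma 9.** *Fix a $(t,M)$-scheme for a linked set $E$. Suppose $V\subseteq\mathcal F$ contains a pair of $E$, and the weights $m$ satisfy $m(D(f,g))\le1/64$ for all $f,g\in V$. Then some $\Delta\ge0$ with $\langle a,\Delta\rangle=1/64$ satisfies*

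$$
(\Phi_f+\Phi_g)(m+\Delta)-(\Phi_f+\Phi_g)(m)\ge\frac1{32}\tag{10}
$$

*for every pair $\{f,g\}\in E$ inside $V$.*

*Proof.* Average the left side of Eq. (10) under a distribution $\omega$ on the pairs of $E$ inside $V$. The average is continuous, concave in $\Delta$, and linear in $\omega$. Both variables range over compact convex sets. The minimax theorem (Sion, 1958) thus lets us choose $\Delta$ after $\omega$. Fix $\omega$ with endpoint law $\nu$. It suffices to find an admissible $\Delta$ such that

$$
\mathbb E_{f\sim\nu}[\Phi_f(m+\Delta)-\Phi_f(m)]\ge1/64 .
$$

For $s\ge0$, define

$$
\sigma_{f,z}(s)=\sum_{i=0}^I2^i\,\mathbf 1\{2^is<p_f(z)\},\qquad H_z(s)=\mathbb E_{f\sim\nu}\,\sigma_{f,z}(s).
$$

By Eq. (4),

$$
\mathbb E_{f\sim\nu}[\Phi_f(m+\Delta)-\Phi_f(m)]=\sum_za(z)\int_{m(z)}^{m(z)+\Delta(z)}H_z(s)\,ds.\tag{11}
$$

Each $H_z$ is nonincreasing, right-continuous, and eventually zero. Hence $\lambda(z)=\min\{s\ge0:H_z(s)\le1\}$ exists. Raising $m(z)$ toward $\lambda(z)$ gains at least its $a$-price. We show that there is enough room to do so.

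Call $f$ *heavy* at $z$ if $p_f(z)>2^I\lambda(z)$, and *light* otherwise. A heavy $f$ has $\sigma_{f,z}(\lambda(z))\ge2^I$. Since $H_z(\lambda(z))\le1$,

$$
\nu\{f\text{ is heavy at }z\}\le2^{-I}\le\frac1{16M}.
$$

For a light $f$, let $i\in\{0,\dots,I\}$ be the least index with $p_f(z)\le2^i\lambda(z)$. Then $\sigma_{f,z}(\lambda(z))=2^i-1$, so $p_f(z)\le\lambda(z)(1+\sigma_{f,z}(\lambda(z)))$. Taking expectations gives

$$
\mathbb E_{f\sim\nu}\big[p_f(z)\mathbf 1\{f\text{ is light at }z\}\big]\le2\lambda(z).
$$

Bound $\min\{p_f(z),p_g(z)\}$ by $p_f(z)$ when $f$ is light and by $p_g(z)$ when $f$ is heavy. For every fixed $g$, this yields

$$
\mathbb E_{f\sim\nu}\min\{p_f(z),p_g(z)\}\le2\lambda(z)+\frac{p_g(z)}{16M}.
$$

Fix any $h\in V$ and substitute into Eq. (9). Using $p_g(\mathcal C)\le M$, we obtain

$$
\frac14\le4\,\mathbb E_{g\sim\nu}\lambda(D(g,h))+\frac18 .
$$

Some $g\in V$ therefore has $\lambda(D(g,h))\ge1/32$. By assumption, $m(D(g,h))\le1/64$. The weights $u=\max\{\lambda-m,0\}$ consequently satisfy $\langle a,u\rangle\ge u(\mathcal C)\ge1/64$.

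Take $\Delta=u/(64\langle a,u\rangle)$. Then $\Delta\le u$ and $\langle a,\Delta\rangle=1/64$. Wherever $\Delta(z)>0$, we have $m(z)+\Delta(z)\le\lambda(z)$, so $H_z>1$ on $[m(z),m(z)+\Delta(z))$. The right side of Eq. (11) is thus at least $1/64$. □

### A.3 THE TOTAL COST OF ROUNDING

**Theorem 10.** *Let $\mathcal F$ be a finite class with arbitrary responses whose difference sets have VC dimension at most $d\ge1$. Given a $(t,M)$-scheme for a linked set $E$, Algorithm 1 terminates under every $f^\star\in\mathcal F$ and spends at most $Cdt\log^4(2M)$. A deterministic greedy policy also leaves no surviving pair of $E$ and spends at most $8t(1+\log|E|)$.*

*Proof.* We first claim that after any round $k\le R$,

$$
m_k(D(f,g))\le1/64\qquad\text{for all survivors }f,g.\tag{12}
$$

Put $w_j=64J(m_j-m_{j-\ell(j)})$. Two survivors agree on the net queried in round $j\le k$, so $w_j(D(f,g))<1$. Start from $j=k$ and repeatedly replace $j$ by $j-\ell(j)$. Each step deletes one nonzero binary digit, so zero is reached within $J$ steps. The corresponding $w_j$ sum to $64Jm_k$. This proves Eq. (12), which also holds for $k=0$.

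Next we show by induction that every executed round has $k\le R$. Suppose round $k$ is executed and $k-1\le R$. Some pair $\{f,g\}\in E$ survives at its start, and hence at the start of all earlier rounds. By Eq. (12) and Lemma 9, each of the rounds $1,\dots,k$ increases $\Phi_f+\Phi_g$ by at least $1/32$. Eq. (4) gives $k/32\le4M(I+1)$, that is, $k\le R$.

It remains to add the prices. We have $w_k(\mathcal C)\le\langle a,w_k\rangle=J\ell(k)\le JR$. For each of the $J$ possible values $2^j$ of $\ell(k)$, at most $R/2^j$ rounds have that value. Therefore $\sum_{k\le R}\ell(k)\le JR$. By Lemma 8, the total $a$-price is at most

$$
Cd\,J^2R\log(2+JR)=O\big(dM\log^4(2M)\big).
$$

Since $c\le(t/M)a$, the first claim follows.

For the greedy policy, let $\omega$ be uniform on the surviving pairs of $E$, with endpoint law $\nu$. Let $h(z)$ be a most likely response at $z$ under $\nu$. Put $\beta(z)=\nu\{g:g(z)\ne h(z)\}$ and $\bar p=\mathbb E_{f\sim\nu}p_f$. Eq. (9) gives $\sum_z\bar p(z)\beta(z)\ge1/8$, while $\langle c,\bar p\rangle\le t$. Some $z$ thus has $\beta(z)\ge c(z)/(8t)$, and the policy queries it.

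Any response removes hypotheses of $\nu$-mass at least $\beta(z)$, and hence at least a $\beta(z)$ fraction of the surviving pairs. After spending $S$, at most $|E|e^{-S/(8t)}$ pairs remain. Spending before the last query is therefore at most $8t\log|E|$. The last query costs at most $8t$ because $\beta\le1$. □

### A.4 PROOF OF THE MAIN THEOREM

The lower bound adapts the argument of Laplante & Magniez (2004) to prices.

**Lemma 11.** *Let $q>0$, and consider a policy with cap $b$. Suppose that, whenever $f\in G$ and $g(x)\ne f(x)$, its run under $f$ queries a point of $D(f,g)$ with probability at least $q$. Then $E_G$ has a $(b/q,\ b/(qc_{\min}))$-scheme.*

*Proof.* For every $f\in\mathcal F$, set $p_f(z)=\Pr_f\{z\text{ is queried}\}/q$. The cap gives $\langle c,p_f\rangle\le b/q$, and so $p_f(\mathcal C)\le b/(qc_{\min})$.

Fix $f\in G$ and $g$ with $g(x)\neq f(x)$, and use the same random seed in their runs. Let $A_z$ be the event that $z$ is the first point of $D(f,g)$ queried under $f$. On $A_z$, the earlier responses agree, so $z$ is also queried under $g$. Thus $\min\{p_f(z),p_g(z)\}\ge\Pr(A_z)/q$. Summing over $z\in D(f,g)$ proves Eq. (3). □

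*Proof of Theorem 2.* A policy that certifies under $f$ has eliminated every $g$ with $g(x)\ne f(x)$. Lemma 11 with $q=1-\delta$ gives the lower bound.

The set $E_G$ is linked. Given $e,e'\in E_G$, choose $f\in e\cap G$. The members of $e'$ differ at $x$, so one of them differs from $f$ there. Theorem 10 with $d=10v$ and $|E_G|\le|\mathcal F|^2$ now gives Eq. (5). An optimal scheme with $M=\Lambda/c_{\min}$ gives Eq. (6). □

## B PROOFS FOR THE COMPARISONS

### B.1 THE DISAGREEMENT COEFFICIENT SUPPLIES A SCHEME

*Proof of Corollary 3.* For $f\in\mathcal F$ and $s>0$, define

$$
\rho_f(z)=\min\{\mu(D(f,g)):g\in\mathcal F,\ g(z)\ne f(z)\},\qquad q_{f,s}(z)=\frac{\mu(z)}{\max\{s,\rho_f(z)\}} .
$$

Then $z\in\mathrm{DIS}(B(f,s))$ exactly when $\rho_f(z)\le s$. For $\rho\in[0,1]\cup\{\infty\}$,

$$
\frac1{\max\{r,\rho\}}=\mathbf 1\{\rho\le1\}+\int_r^1\mathbf 1\{\rho\le s\}\frac{ds}{s^2}.
$$

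Eq. (1) therefore gives $\langle c,q_{f,r}\rangle\le t_0:=\theta\log(e/r)$ for every $f\in G$.

For each $g\in\mathcal F$, let $s_g$ be the least $s\ge r$ with $\langle c,q_{g,s}\rangle\le2t_0$. It exists because this price is continuous in $s$ and tends to zero as $s\to\infty$. The weights $p_g=q_{g,s_g}$ have price at most $2t_0$ and total weight at most $1/r$. Moreover, $s_f=r$ for $f\in G$.

To check Eq. (3), take $f\in G$ and $g$ with $g(x)\ne f(x)$. Put $s=\mu(D(f,g))$, so $s>r$ by Eq. (1). If $g'$ differs from $g$ at $z$, then one of $g,g'$ differs from $f$ there. The triangle inequality gives $\rho_f(z)\le s+\rho_g(z)$. Consequently $q_{g,s}\le2q_{f,s}\le2q_{f,r}$, and hence $s_g\le s$. On $D(f,g)$, both $\rho_f$ and $\rho_g$ are at most $s$. Thus $\min\{p_f,p_g\}\ge\mu/s$ on that set, which proves Eq. (3).

Theorem 2 now gives $\widetilde O(v\theta)$, as well as the second term in Eq. (7). For the first term, we use the usual successive halving of the radius (Hanneke, 2016; Kupavskii & Zhivotovskiy, 2020) with priced nets. At stage $k=1,\dots,K$, query a cheapest net for $w=2^k\mu\mathbf 1_{\mathrm{DIS}(V)}$, where $V$ is the current set of survivors.

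Suppose $f^\star\in G$ and $V\subseteq B(f^\star,2^{1-k})$, as holds for $k=1$. Since $2^{1-k}\in[r,1]$, Eq. (1) gives $\langle c,w\rangle\le2\theta$. Also $w(\mathcal C)\le2^k$, so the net costs $O(v\theta k)$ by Lemma 8. Every remaining $g$ has $D(f^\star,g)\subseteq\mathrm{DIS}(V)$ and $w(D(f^\star,g))<1$. Hence $g\in B(f^\star,2^{-k})$.

After stage $K$, Eq. (1) ensures certification at total cost $O(v\theta K^2)$. Under other truths, the policy stops before exceeding this cap. □

### B.2 DERANDOMIZING AN ARBITRARY POLICY

*Proof of Corollary 4.* If all hypotheses agree at $x$, no query is needed. Otherwise treat $x$ as another candidate, which raises the VC dimension by at most one.

Let $f(x)\ne g(x)$, and couple the runs of $\pi$ under $f$ and $g$, as in Anonymous (2026, Section C.2.1). If no point of $D(f,g)$ is queried, the outputs coincide and one is wrong. This has probability at most $2/3$. Thus $\pi$ queries $D(f,g)$ under $f$ with probability at least $1/3$. In particular, $T_f\ge c_0/3$ for every $f$.

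For $i\ge0$, let $G_i=\{f:T_f\le2^ic_0\}$, and impose the cap $6\cdot2^ic_0$ on $\pi$. Under $f\in G_i$, the cap interrupts the run with probability at most $1/6$ by Markov's inequality. Lemma 11 with $q=1/6$ gives a $(36\cdot2^ic_0,\ 36\cdot2^i)$-scheme for $E_{G_i}$ whenever $G_i$ is nonempty.

Run Algorithm 1 on these schemes in increasing order of $i$, and stop upon certification. Under $f$, this happens no later than the first $i$ with $f\in G_i$. That index satisfies $2^ic_0\le3T_f$. The total cost is at most

$$
Cv\sum_{j\le i}2^jc_0\log^4(72\cdot2^j)=O\big(vT_f\log^4(2+T_f/c_0)\big).\qquad\square
$$

## C PROOFS FOR THE LOWER BOUND AND THE EXAMPLES

### C.1 THE PAIR-SEPARATION BOUND

*Proof of Theorem 5.* The program in Eq. (8) is feasible, so its value equals that of its dual, with an infeasible dual having value $+\infty$. The dual minimizes $t$ over $y_{W,z}\ge0$ subject to

$$
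\sum_{z\in D(f,g)}\ \sum_{W\ni f,g}y_{W,z}\ge1\quad(\{f,g\}\in E),\qquad
\sum_zc(z)\sum_{W\ni f}y_{W,z}\le t\quad(f\in\mathcal F).
$$

Given $y$, the weights $p_f(z)=\sum_{W\ni f}y_{W,z}$ form a scheme of price $t$. Conversely, take a scheme. For nonempty $W$, let $y_{W,z}$ be the length of the set of $s>0$ for which $\{f:p_f(z)\ge s\}=W$. The two inner sums then equal $\min\{p_f(z),p_g(z)\}$ and $p_f(z)$. The optimal values therefore coincide.

For classification, $E$ is linked by the argument in Section A.4. For scalar responses, write two pairs as $\{f,f'\}$ and $\{g,g'\}$, with $f'(x)>f(x)+2\varepsilon$ and $g'(x)>g(x)+2\varepsilon$. By symmetry, assume $f(x)\le g(x)$. Then $\{f,g'\}\in E$, so $E$ is linked.

Apply Theorem 10 with $t=\mathsf{LB}$ and $M=t/c_{\min}$. The survivors include $f^\star$. They share one class label, or their values at $x$ span at most $2\varepsilon$. Return the common label or the midpoint. □

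### C.2 THE SEPARATION FROM DISAGREEMENT SEARCH

*Proof of Proposition 6.* Use the candidates $u_1,\dots,u_{n-1},z_1,\dots,z_n$. For $1\le i\le n$ and $0\le j\le n$, set

$$
f_{ij}(u_l)=\mathbf 1\{l<i\},\qquad f_{ij}(z_l)=\mathbf 1\{l=j\},\qquad f_{ij}(x)=\mathbf 1\{i=j\}.
$$

No two candidates of the same type are shattered, so the VC dimension is at most two. Binary search finds $i$, after which $z_i$ determines the label. Lemma 11 gives $\Lambda(\mathcal F)\le\lceil\log_2n\rceil+1$.

Given $\mu$, choose $i$ minimizing $\mu(z_i)$ and let $f^\star=f_{i0}$. Among the candidates, $f_{il}$ differs from $f^\star$ only at $z_l$. Hence CALL-DIS pays for each $z_l$ when it is first drawn, and it cannot certify before querying $z_i$. If $\mu(z_i)=0$, it never certifies.

Otherwise, the order in which the $z_l$ first appear has the law of the order of independent exponential variables with rates $\mu(z_l)$. Lowering every rate to $\mu(z_i)$ can only move $z_i$ earlier in this order, and makes its rank uniform. Certification within cap $b$ therefore has probability at most $b/n$. □

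### C.3 THE DIMENSION AND LOGARITHMIC FACTORS

*Proof of Proposition 7(a).* Let $\mathcal C=\{1,\dots,2k\}\times\mathbb F_q$. For each polynomial $P$ over $\mathbb F_q$ of degree less than $k$, define $f_P(i,s)=\mathbf 1\{P(i)=s\}$. Any $k$ positive labels determine $P$, so no $k+1$ candidates are shattered. Distinct polynomials give hypotheses differing on at least $2k$ candidates. The constant weights $1/(2k)$ thus form a scheme of price $q$, whatever the labels at $x$ are.

Choose the labels $f_P(x)$ as independent fair bits. A *cell* is the set of polynomials consistent with a partial labeling of $\mathcal C$. There are at most $9^{kq}$ cells. Call a cell *large* if it has at least $200kq$ members. By Hoeffding's inequality, one label exceeds a $0.6$ share of a given large cell with probability at most $2e^{-4kq}$. Since $2(9/e^4)^{kq}<1$, we can fix labels for which this happens in no large cell.

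Consider a deterministic policy making at most $h=\lfloor kq/100\rfloor$ distinct queries, and draw $P$ uniformly. A history ending at the $(k-1)$th positive answer is determined by the positions of its positive answers. There are at most

$$
\binom h{k-1}\le\Big(\frac{eh}{k-1}\Big)^{k-1}\le(q/20)^{k-1}
$$

such histories, each consistent with at most $q$ polynomials. Their total probability is at most $1/400$.

There are at most $(eh/(k-2))^{k-2}\le q^{k-2}$ leaves with fewer than $k-1$ positive answers. Those whose cells are not large have total probability at most $200k/q\le1/100$. The policy therefore errs with probability at least $0.4(1-1/400-1/100)=0.395$. By averaging, the same holds for randomized policies making at most $h$ queries.

Now take a policy with error at most $1/3$ and expected cost at most $T$ under every truth. Stopping it after $h$ queries gives error at most $1/3+T/h$. Hence $T\ge0.06h=\Omega(kq)$. □

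*Proof of Proposition 7(b).* Komlós et al. (1992) show that, for arbitrarily large $t$, some finite set system of VC dimension at most two has the following property. Meeting all its members of uniform measure at least $1/t$ requires $\Omega(t\log t)$ points.

Take the indicators of these members as hypotheses with label one at $x$, and add the zero function with label zero. The VC dimension is at most three. The constant weights $t/|\mathcal C|$ form a scheme of price $t$. When the zero function is true, any run that certifies must query a point in each of these members. Its cost is therefore $\Omega(t\log t)$. □
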